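# Inertia bounds for Hermitian pencils by deflating one vector at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakatsukasa and Noferini bounded the numbers of positive, zero, negative, nonreal and infinite eigenvalues of a Hermitian pencil $A-zB$ in terms of the inertias of $A$ and $B$. We prove these bounds, for regular and singular pencils alike, by a short induction on the order of the matrices. The proof needs neither eigenvalue curves nor a canonical form. One further inequality in their preprint, that the number of finite real eigenvalues is at least the absolute value of the signature of $B$, is false in general. We give a $2\times2$ counterexample, prove the inequality whenever $\infty$ is not a defective eigenvalue, and prove a corrected version for all Hermitian pencils.

## 1. Introduction

For a Hermitian matrix $A\in\mathbb C^{n\times n}$, write $n_+(A)$, $n_0(A)$ and $n_-(A)$ for the numbers of its positive, zero and negative eigenvalues. They form the *inertia* of $A$, and $s(A)=n_+(A)-n_-(A)$ is its *signature*. Sylvester's law [3] says that congruence preserves the inertia. Indeed, $n_+(A)$ is the largest dimension of a subspace on which $A$ is positive definite. Intersecting such a subspace with a hyperplane shows that deleting a row and the matching column lowers $n_+$ by at most one.

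Nakatsukasa and Noferini [7, Theorem 4] asked what the inertias of two Hermitian matrices imply about the eigenvalues of $A-zB$, and obtained a list of two-sided bounds. Their proof follows Rellich's eigenvalue curves of $A-tB$ for real $t$ [8]. It separates the curves that vanish identically, relates the zeros of the others to eigenvalue multiplicities, and counts sign changes. They also note [7, Remark 6] that one could use the canonical form of Hermitian pencils under congruence [5]. For invertible $B$, the bounds on the total numbers of real and nonreal eigenvalues are classical in the theory of indefinite inner products [2, Ch. 5]. Related counts based on eigenvalue curves appear in [4].

Here we reduce the list to two inequalities and prove both in a single induction. The only tools are the existence of an eigenvector, determinants and Sylvester's law. Singular pencils and Jordan blocks need no separate treatment in the induction. Unlike the method of [7], however, this argument is specific to linear pencils.

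The induction step is a familiar one. It is the analogue for congruence of one step of Schur triangularization, and in the isotropic case it is the reduction used in Witt's theory of forms. The closest precedents for pencils are the anti-triangular forms of Mehl [6]; see also [1, Theorem 3.1]. Our contribution is the observation that a single step already carries the inertia bounds, so that no condensed form has to be constructed.

One inequality of [7, Theorem 4] cannot be proved as stated, because it is false (Remark 3). We prove a corrected version of it, and all the other inequalities unchanged. References to [7] are to the 2017 preprint; we have not compared it with the journal version.

Section 2 contains the deflation step, and Section 3 the theorem and its proof. Section 4 records a sharper upper bound that the proof yields, and Section 5 treats geometric multiplicities.

## 2. Deflation revisited

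Throughout, $F(z)=A-zB$ with $A,B\in\mathbb C^{n\times n}$ Hermitian. A congruence replaces $F$ by $X^*FX$ with $X$ constant and invertible.

**Lemma 1.** *If $n\ge2$, then $F$ is congruent either to a direct sum of Hermitian pencils of orders $1$ and $n-1$, or to*

$$
\begin{bmatrix}0&0&\bar a-z\bar b\\ 0&F'(z)&*\\ a-zb&*&*\end{bmatrix},\qquad (a,b)\ne(0,0), \tag{1}
$$

*where $F'(z)=A'-zB'$ is a Hermitian pencil of order $n-2$.*

*Proof.* Let the unit vector $x$ be an eigenvector of $B^{-1}A$ if $B$ is invertible, and a null vector of $B$ otherwise. Then $F(z)x=(a-zb)y$ for some scalars $a,b$ and some unit vector $y$. If $Ax=Bx=0$, choose $y=x$.

If $y^*x\ne0$, let the columns of $X$ be $x$ followed by a basis of $y^\perp$. The first column of $X^*FX$ is $(a-zb)X^*y$, which vanishes below its first entry.

If $y^*x=0$, then $(a,b)\neq(0,0)$. Let $X$ be unitary with first column $x$ and last column $y$. The first column of $X^*FX$ is now $(a-zb)e_n$.

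In both cases Hermitian symmetry determines the first row. ∎

When $B$ is positive definite, (1) cannot occur, and repeating the lemma diagonalizes the pencil. The inertia of $A$ then gives the signs of the eigenvalues. In the indefinite case it remains to see what the border in (1) can change.

## 3. Inertia bounds for indefinite pencils

The *normal rank* $r$ of $F$ is the order of its largest minor that is not identically zero. Thus $\operatorname{rank}A\le r$, $\operatorname{rank}B\le r$ and $r\le n$. Let $\chi$ be the monic greatest common divisor of the $r\times r$ minors, with $\chi=1$ if $r=0$. As usual, the *geometric* and *algebraic multiplicities* of $\lambda\in\mathbb C$ are

$$
g(\lambda)=r-\operatorname{rank}F(\lambda),\qquad m(\lambda)=\text{the multiplicity of }\lambda\text{ as a root of }\chi .
$$

The multiplicities of $\infty$ are those of $0$ for $B-zA$; in particular, $g(\infty)=r-\operatorname{rank}B$. We call $\lambda$ an *eigenvalue* if $g(\lambda)>0$, and *defective* if $m(\lambda)>g(\lambda)$.

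We use three standard consequences of these definitions.

- **(F1)** The quantities $r,g,m$ are invariant under congruence, by the Cauchy–Binet formula. They add over direct sums, since a nonzero minor of maximal order is a product of such minors of the summands.
- **(F2)** We have $g(\lambda)\le m(\lambda)$ and $\deg\chi\le\operatorname{rank}B$. Indeed, in any $r\times r$ submatrix, constant column operations can make $g(\lambda)$ columns divisible by $z-\lambda$. They can also make all but at most $\operatorname{rank}B$ columns constant.
- **(F3)** Negating $A$ or $B$ sends each eigenvalue $\lambda$ to $-\lambda$. Exchanging $A$ and $B$ sends it to $1/\lambda$, since an $r\times r$ minor $p(z)$ becomes $(-z)^rp(1/z)$. These operations preserve $r$ and both multiplicities.

Let $n_+(A,B)$, $n_0(A,B)$, $n_-(A,B)$, $n_C(A,B)$ and $n_\infty(A,B)$ count the positive, zero, negative, nonreal and infinite eigenvalues with algebraic multiplicity. The sum of the first three is $n_R(A,B)$. Following [7], put

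$$
n_{\sigma\tau}=n_\sigma(A)+n_\tau(B)\quad(\sigma,\tau\in\{+,-\}),\qquad \delta=n_0(A)-n_0(B),
$$

$$
N_{++}=\max(n_{++},n_{--}),\qquad N_{+-}=\max(n_{+-},n_{-+}).
$$

**Theorem 2** (Nakatsukasa and Noferini [7], with the lower bound in (7) corrected). *Every Hermitian pencil $A-zB$ of order $n$, regular or singular, satisfies*

$$N_{++}-n\le n_+(A,B)\le 2n-|\delta|-N_{+-},\tag{2}$$

$$\delta\le n_0(A,B)\le 3n-N_{++}-N_{+-}-n_0(B),\tag{3}$$

$$N_{+-}-n\le n_-(A,B)\le 2n-|\delta|-N_{++},\tag{4}$$

$$0\le n_C(A,B)\le 2\min\bigl(n_+(A),n_-(A),n_+(B),n_-(B)\bigr),\tag{5}$$

$$-\delta\le n_\infty(A,B)\le 3n-N_{++}-N_{+-}-n_0(A),\tag{6}$$

$$|s(B)|-d\le n_R(A,B)\le n-n_0(B),\tag{7}$$

*where $d=\min\bigl(g(\infty),\,m(\infty)-g(\infty)\bigr)$. In particular, $|s(B)|\le n_R(A,B)$ whenever $\infty$ is not a defective eigenvalue, for instance when $B$ is invertible.*

**Remark 3.** In [7], (7) is stated without the term $d$. That version fails for

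$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$

Here $\det(A-zB)=-1$, so $n_R(A,B)=0$, whereas $s(B)=1$. Since $g(\infty)=1$ and $m(\infty)=2$, the corrected bound holds with equality. A direct sum of $k$ copies gives equality with $d=k$. The proof of (5) in [7] relies on the uncorrected bound; the proof below does not.

Let $\gamma_+(F)$ and $\gamma_-(F)$ count the positive and negative eigenvalues with geometric multiplicity. The theorem rests on the following pair of inequalities.

**Proposition 4.** *Every Hermitian pencil satisfies*

$$
\text{(a)}\quad \gamma_+(F)\ge n_+(A)+n_+(B)-r,\qquad\qquad \text{(b)}\quad n_C(A,B)\le 2n_+(B).
$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If $n=1$, there is no nonreal eigenvalue. Also, the right side of (a) is positive only if $A,B>0$, and then both sides equal $1$.

Both sides of (a) and (b) are invariant under congruence and add over direct sums. By Lemma 1, we may therefore assume that $F$ is the pencil (1). Primes denote quantities belonging to $F'$.

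Deleting the last row and column of $F$ leaves $0\oplus F'$. Hence, for every $\lambda\in\mathbb C$,

$$
\operatorname{rank}F(\lambda)\le\operatorname{rank}F'(\lambda)+2,\qquad n_+(A)\le n_+(A')+1,\qquad n_+(B)\le n_+(B')+1 .
$$

On the other hand, adjoining the first and last rows and columns to a minor of $F'$ multiplies it by $-q$, where $q(z)=(a-zb)(\bar a-z\bar b)\not\equiv0$. Together, these observations give

$$
r=r'+2,\qquad g(\lambda)\ge g'(\lambda),\qquad \chi\ \text{divides}\ q\chi'.
$$

Thus, in passing from $F'$ to $F$, the left side of (a) cannot decrease and the right side cannot increase. This proves (a).

For (b), suppose first that $b=0$. Then $q$ is constant, so $n_C(A,B)\le n_C(A',B')\le2n_+(B')\le 2n_+(B)$. If $b\ne0$, a congruence with pivot $b$ clears the starred entries of $B$ and turns it into $B'\oplus\left[\begin{smallmatrix}0&\bar b\\ b&0\end{smallmatrix}\right]$. Hence

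$$
n_C(A,B)\le n_C(A',B')+2\le 2n_+(B')+2=2n_+(B).\qquad ∎
$$

*Proof of Theorem 2.* Applying (b) to the pairs $(A,\pm B)$ and $(B,\pm A)$ gives (5). Applying (a) to the four pairs $(\pm A,\pm B)$ gives the two inequalities in

$$
\gamma_+(F)\ge N_{++}-r,\qquad \gamma_-(F)\ge N_{+-}-r,\qquad g(0)=r-\operatorname{rank}A. \tag{8}
$$

Since $\operatorname{rank}B\le r\le n$ and $\delta=\operatorname{rank}B-\operatorname{rank}A$, the lower bounds in (2) and (3) follow.

By (F2), $n_R(A,B)\le\operatorname{rank}B$, which is the upper bound in (7). Subtracting two of the three estimates (8) from it gives

$$
n_+(A,B)\le\operatorname{rank}A+\operatorname{rank}B-N_{+-},\qquad n_0(A,B)\le\operatorname{rank}B+2r-N_{++}-N_{+-}. \tag{9}
$$

These imply the upper bounds in (2) and (3), because $\operatorname{rank}A+\operatorname{rank}B\le2n-|\delta|$ and $r\le n$. Negating $B$ turns (2) into (4), and exchanging $A$ and $B$ turns (3) into (6).

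Only the lower bound in (7) remains. We have $N_{++}+N_{+-}\ge\operatorname{rank}A+2n_\pm(B)$ for either sign, so adding the three estimates (8) gives

$$
\gamma_+(F)+\gamma_-(F)+g(0)\ \ge\ 2\max\bigl(n_+(B),n_-(B)\bigr)-r\ =\ |s(B)|-g(\infty). \tag{10}
$$

To replace $g(\infty)$ by $d$, diagonalize the form $A$ on $\ker B$ and use its nonzero diagonal entries as pivots. This makes $F$ congruent to $\widetilde F\oplus K$, where $K$ is constant and invertible, and

$$
\widetilde F(z)=\begin{bmatrix}A_1-zB_1&E\\E^*&0\end{bmatrix},\qquad B_1\text{ invertible}.
$$

Let $\tilde g,\tilde m$ be the multiplicities of $\infty$ for $\widetilde F$, whose normal rank is then $\tilde r=\operatorname{rank}B_1+\tilde g$. Every minor of order $\tilde r$ of

$$
\begin{bmatrix}B_1-zA_1&-zE\\-zE^*&0\end{bmatrix}
$$

uses at least $\tilde g$ rows and at least $\tilde g$ columns of the second block. Each nonzero term of its expansion therefore contains at least $\tilde g$ entries from each of $-zE$ and $-zE^*$. Hence $\tilde m\ge2\tilde g$.

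The summand $K$ has no finite eigenvalues, and it adds its order to both multiplicities of $\infty$. So $\tilde g\le g(\infty)$ and $\tilde g\le\tilde m-\tilde g=m(\infty)-g(\infty)$, that is, $\tilde g\le d$. Since $s(B_1)=s(B)$, applying (10) to $\widetilde F$ completes the proof. ∎

## 4. An extension: sharp upper bounds

The upper bounds in (2) and (4) are not always attainable [7, Remark 9]. The intermediate estimate (9) leads to bounds that are.

**Corollary 5.** *Every Hermitian pencil satisfies*

$$
n_+(A,B)\le\min\bigl(n_+(A),n_+(B)\bigr)+\min\bigl(n_-(A),n_-(B)\bigr).
$$

*For any prescribed inertias of $A$ and $B$, some pencil attains equality.*

*Proof.* The right side equals $\min(n_{+-},n_{-+},\operatorname{rank}A,\operatorname{rank}B)$. Since $\operatorname{rank}A+\operatorname{rank}B=n_{+-}+n_{-+}$, the first inequality of (9) reads $n_+(A,B)\le\min(n_{+-},n_{-+})$. The bounds by the two ranks follow from (F2) and (F3). For equality, take $A$ and $B$ diagonal, each with its positive entries first and its negative entries last. ∎

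Negating $B$ gives the corresponding statement for $n_-(A,B)$.

## 5. Geometric multiplicities

The lower bounds above were proved for geometric multiplicities and the upper bounds for algebraic multiplicities. Since $g\le m$, Theorem 2 and Corollary 5 hold whichever multiplicity is used to count the eigenvalues, with $d$ defined as before. This includes the geometric version of the theorem stated in [7, Section 6], subject to the same correction of (7).
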